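# THE BEST IMPORTANCE SAMPLING WITH INDEPENDENT INCREMENTS FOR LEVEL CROSSING PROBABILITIES

Claude

*Autonomous unpublished manuscript*

Glasserman and Wang showed that the change of measure suggested by large deviations can perform badly in estimating the probability that some coordinate of a random walk crosses a high level. We determine how well any change of measure can perform if it keeps the increments independent. The walk has any fixed dimension, light tails, and a negative drift and a Cramér root in each coordinate. Among i.i.d. sampling laws we find the smallest second moment up to a constant factor. The best exponential rate is attained by a unique law, whose density is the square root of a mixture of exponentials. Among laws that may also vary with time, we identify the best rate as the value of a relative entropy problem. For the walk of a Markovian fork-join queue, this gives an exact threshold below which no sampler with independent increments is asymptotically efficient. In other examples, one deterministic change of twist gives bounded relative error although every i.i.d. law is inefficient.

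*Key words and phrases.* Monte Carlo methods, rare events, random walks, importance sampling, relative entropy, minimax duality.

## 1. Introduction

For a light-tailed random walk and a single barrier, an exponential twist of the increments is asymptotically optimal (Siegmund [15]; see also [12]). Glasserman and Wang [11] showed that a second barrier can spoil this. Their Theorem 2 considers a planar walk twisted toward the barrier it is more likely to cross. Depending on the increment distribution, the second moment of the estimator decays at the optimal rate, decays more slowly, or tends to infinity. That theorem concerns one change of measure. It leaves open whether another law for the increments would do better, and by how much.

Most later work restores efficiency by combining several twists or by using feedback. Mixtures of twists go back to Sadowsky and Bucklew [14]. Collamore [5] found how the variance depends on the sampling law when the target set is convex, proved that the efficient law is then unique, and gave efficient procedures for nonconvex targets. Dupuis and Wang [8, 9] interpreted importance sampling as a game and constructed efficient state-dependent schemes. Song and Fellouris [16] gave a necessary condition and sufficient conditions for mixtures of twists over many regions. On the negative side, de Boer [6] showed that only one state-independent law can be efficient for a tandem queue and that it sometimes fails. Bassamboo, Juneja and Zeevi [2] bounded the gain from state-independent sampling under heavy tails. Bai, Huang, Lam and Zhao [1] showed that variance can be an overly conservative criterion; it is nevertheless the criterion we use.

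The purpose of this article is to replace the single estimator in Theorem 2 of [11] by the whole class of changes of measure with independent increments, and to find the optimum over that class. We allow any fixed number of coordinates, under the light-tail assumptions of Section 2. Theorem 1 solves the problem for identically distributed increments. Theorem 2 gives the optimal exponential rate when the law may vary with time and with the level. It follows, for instance, that in both fork-join examples of [11] every change of measure in the class has exponentially growing relative error.

The uniqueness results in [5, 12] already suggest that no fixed i.i.d. law is efficient when the usual twist is not. To our knowledge, the optimal rates in that case, the optimal law and the results on time dependence are new. We borrow the entropy representation of a second moment from [7, 8], and the minimax argument is Fan's [10]. Square roots of weighted sums also arise as optimal densities for estimating several expectations from one sample; see Beh and Morio [3] and the references there.

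## 2. Problem setting

Let $X,X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$ with law $F$ under $P$, and let $S_n=X_1+\cdots+X_n$. Superscripts denote coordinates and $e_1,\ldots,e_d$ are the unit vectors. Put
$$\psi(\theta)=\log Ee^{\theta\cdot X},\qquad \psi_i(a)=\psi(ae_i).$$
We assume throughout that $\psi$ is finite near the origin, that $EX^i<0$, and that each $\psi_i$ has a root $\gamma_i>0$ in the interior of its domain. The coordinates may be dependent, and are labeled so that $\gamma\triangleq\gamma_1\le\cdots\le\gamma_d$.

The *twist by* $\theta$ is the law $e^{\theta\cdot y-\psi(\theta)}F(dy)$. Write $F_i$ for the twist by $\gamma_ie_i$, and $\bar v_i=\psi_i'(\gamma_i)>0$ for the drift of coordinate $i$ under $F_i$. We call $F_1$ the *standard twist*.

For $x>0$ let $T_i=\inf\{n:S_n^i>x\}$ and $T=\min_iT_i$. We wish to estimate $\alpha(x)=P(T<\infty)$. We use Lorden's inequality [13] several times: a real random walk with step $Y$ and drift $v>0$ first exceeds $x\ge0$ after a mean time of at most $(x+K)/v$, with mean overshoot at most $K$, where $K=E(Y^+)^2/v$. Changing measure to $F_i$ therefore gives, for a constant $K$,
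$$e^{-\gamma(x+K)}\le\alpha(x)\le de^{-\gamma x}.\tag{1}$$

Suppose the increments are generated independently, the $k$th from a law $Q_k\gg F$. Only the density $q_k$ of the part of $Q_k$ that is absolutely continuous with respect to $F$ matters. We therefore define a *sampler* to be a sequence $q=(q_k)$ of positive measurable functions with $Eq_k(X)\le1$. It is *stationary* if all $q_k$ are equal. With $L_n=\prod_{k\le n}q_k(X_k)^{-1}$, the likelihood ratio estimator is unbiased and has second moment
$$M(q,x)=E[L_T;\,T<\infty].\tag{2}$$
Samplers may depend on $x$. As in [11], they are *asymptotically efficient* if $-x^{-1}\log M\to2\gamma$, and they have *bounded relative error* if $M=O(e^{-2\gamma x})$. The equal mixture of the $d$ path laws generated by $F_1,\ldots,F_d$ always has bounded relative error, but it is not a sampler in our sense. Our results measure what is lost by doing without mixtures and feedback.

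Since $P(T=n)\le\sum_ie^{n\psi_i(\gamma/2)}$, there is a $c>0$ with
$$\sup_{x>0}E[e^{cT};\,T<\infty]<\infty.\tag{3}$$
We do not require $T$ to be finite under the sampler. By (3), stopping each run at a large multiple of $x$ introduces an exponentially small relative bias, and it does not increase the second moment.

## 3. Stationary samplers

Let $\Delta$ be the set of probability vectors in $\mathbb R^d$. For $\theta\in(0,\infty)^d$ and $w\in\Delta$, set
$$f(\theta,w)=E\Big(\sum_iw_ie^{\theta_iX^i}\Big)^{1/2}.$$
This function is convex in $\theta$ and concave in $w$. Define
$$r=\max\Big\{\min_i\theta_i:\ f(\theta,w)\le1\text{ for all }w\in\Delta\Big\}.\tag{4}$$
A *saddle point* is a pair $(\theta,w)\in[r,\infty)^d\times\Delta$ with
$$f(\theta,w')\le f(\theta,w)=1\le f(\theta',w)\quad\text{for all }\theta'\in[r,\infty)^d,\ w'\in\Delta.\tag{5}$$
Given a saddle point, put
$$q^*(y)=\Big(\sum_iw_ie^{\theta_iy_i}\Big)^{1/2},\qquad Q^*(dy)=q^*(y)F(dy).\tag{6}$$
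Call $i$ *active* if $w_i>0$. For active $i$, let
$$G_i(dy)=\frac{e^{\theta_iy_i}}{q^*(y)}F(dy),\qquad v_i=\int y_i\,G_i(dy).$$
We call $v_i$ the *speed* of barrier $i$. All proofs are given in Section 5.

**PROPOSITION 1.** *The maximum in* (4) *is attained, $\gamma\le r\le2\gamma$, and a saddle point exists. Every saddle point has the following properties.*

(i) *$E[e^{\theta_iX^i}/q^*(X)]\le1$ for all $i$. For active $i$, the measure $G_i$ is a probability law with moment generating function finite near the origin. Moreover, $\sum_iw_iG_i=Q^*$.*

(ii) *All speeds are nonnegative, and at least one is positive. If $v_i>0$, then $\theta_i=r$.*

(iii) *If $r<2\gamma$, at least two indices are active.*

To state the criterion for efficiency, write $u_i(a)=\psi(ae_i-\gamma e_1)$.

**THEOREM 1.**

(i) *There is a constant $K$ such that, for all $x>0$ and all stationary samplers $q$,*
$$M(q,x)\ge e^{-r(x+K)},\qquad\text{whereas}\qquad M(q^*,x)\le de^{-rx}.$$

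(ii) *If $q$ is stationary, does not depend on $x$, and is not $F$-a.s. equal to $q^*$, then $\limsup_{x\to\infty}\{-x^{-1}\log M(q,x)\}<r$.*

(iii) *We have $r=2\gamma$ if and only if*
$$\text{for each }i\ge2\text{ there is an }a\ge2\gamma\text{ with }u_i(a)\le0.\tag{7}$$
*In that case $Q^*$ is the standard twist, and it has bounded relative error.*

For $d=2$, condition (7) says that the number $\theta_2'$ of [11] exists and is at least $2\gamma_1$. Thus, whenever Theorem 2 of [11] shows that the standard twist is inefficient, all stationary samplers are inefficient, even those tuned to $x$. The smallest relative second moment $M/\alpha^2$ among them is of exact order $e^{(2\gamma-r)x}$.

The method also sharpens the first case of that theorem, in which the second moment is shown to tend to infinity.

**PROPOSITION 2.** *Let $d=2$. Suppose that a point $\theta^-$ in the interior of the domain of $\psi$ satisfies $\psi(\theta^-)=0$, $\partial_1\psi(\theta^-)<0$, $\partial_2\psi(\theta^-)=0$ and $\theta_1^->-\gamma$. Then the standard twist has infinite variance for all sufficiently large $x$.*

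**REMARKS.** (a) Suppose $r<2\gamma$ and $F$ has a Lebesgue density. By Proposition 1(iii), the analytic function $\log q^*$ is not affine, so $Q^*$ is not a twist. By Theorem 1(ii), every fixed twist is then exponentially worse than $Q^*$. This contrasts with the case of a single barrier.

(b) No nondegeneracy of $F$ is assumed beyond that of its marginals. The coordinates may therefore be linear functionals of another walk, and the results apply to entrance into a finite union of half-spaces.

## 4. Time-dependent samplers

A sampler that varies with time can exploit the fact that different barriers are reached at different times. To describe the best it can do, write $H(\cdot\,|\,\cdot)$ for relative entropy and abbreviate $H(G)=H(G|F)$. For a finite measure $\nu$ of mass $|\nu|$, set $H(\nu)=|\nu|H(\nu/|\nu|)$, with $H(0)=0$. A law $G$ with $H(G)<\infty$ has a mean vector, which we denote by $m(G)$.

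A *path* is a time $\tau\in(0,\infty)$ together with a step function $(G_t)_{0\le t<\tau}$ whose values are laws with $H(G_t)<\infty$. We require that $\varphi(t)=\int_0^tm(G_s)\,ds$ satisfy $\max_i\varphi^i(t)\le1$ for $t\le\tau$, with equality at $t=\tau$.

A *plan* $\pi$ is a finite family of paths $(\tau_j,(G_{j,t}))$ with positive weights $\pi_j$ summing to 1. Its cost is
$$J(\pi)=\sum_j\pi_j\int_0^{\tau_j}H(G_{j,t})\,dt+\int_0^\infty H\Big(\sum_{j:\,\tau_j>t}\pi_jG_{j,t}\Big)\,dt.\tag{8}$$
Let $R=\inf_\pi J(\pi)$.

The first term of (8) is the usual large deviations cost. The second reflects the fact that one law must serve all the paths still running at time $t$. For a single path the two terms are equal. When the paths differ, convexity makes the second term smaller, and this is the source of the loss in efficiency.

**THEOREM 2.** *We have $r\le R\le2\gamma$, and*
$$\lim_{x\to\infty}\Big\{-\frac1x\log\inf_qM(q,x)\Big\}=R,$$
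*where the infimum is over all samplers. Moreover, there is a constant $C$ such that $\inf_qM(q,x)\le Cx^2e^{-Rx}$ for all $x\ge1$.*

In particular, asymptotically efficient samplers exist if and only if $R=2\gamma$. We do not have a closed form for $R$ in general. The next result evaluates it when the speeds agree. In the planar setting of [11], it says exactly when time dependence improves the rate.

**PROPOSITION 3.**

(i) *If all active indices of some saddle point have the same speed, then $R=r$.*

(ii) *If $d=2$ and $r<2\gamma$, then $R=r$ if and only if $v_1=v_2$.*

For a first example, let the coordinates of $X$ be exchangeable. The saddle points form a product of two convex sets, so averaging over permutations gives a symmetric saddle point. Hence $R=r$, and this number is the positive root of
$$E\Big(\frac1d\sum_ie^{rX^i}\Big)^{1/2}=1.$$
Now let the coordinates be i.i.d. with a fixed marginal law, and let $d\to\infty$. For each fixed $r>\gamma$, the strong law and Fatou's lemma show that the left side eventually exceeds 1. Therefore $R\to\gamma$, which is the rate of crude Monte Carlo.

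There is also a simple sufficient condition for all samplers to fail. It says that some secondary path is cheap in terms of variance and is at least as fast as the most likely path.

**PROPOSITION 4.** *Suppose that, for some $i\ge2$ and some $a$, the point $ae_i-\gamma e_1$ is interior to the domain of $\psi$ and*
$$u_i'(a)\ge\bar v_1,\qquad u_i(a)>(a-2\gamma)u_i'(a).\tag{9}$$
*Then $R<2\gamma$.*

This condition is sharp for the fork-join model considered in [11], with any number of queues.

**COROLLARY 1.** *Let $d\ge2$ and $X^i=V^i-A$, where $A,V^1,\ldots,V^d$ are independent exponential variables with rates $1,\mu_1,\ldots,\mu_d$ and $1<\mu_1\le\cdots\le\mu_d$. If $\mu_2\ge2\mu_1-1$, the standard twist has bounded relative error. If $\mu_2<2\mu_1-1$, then $R<2\gamma$, so the relative error grows exponentially under every choice of samplers.*

The two examples in [11] have $\mu_1=2$ and $\mu_2=2.6$ or $2.9$. Both lie below the threshold $\mu_2=3$.

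For other distributions, time dependence alone can remove the difficulty.

**PROPOSITION 5.** *Suppose $d\ge2$ and $\psi$ is finite everywhere. For $b\ge1$, consider the walk with increments $(X^1,X^2/b,\ldots,X^d/b)$. There are $\eta\in(0,\gamma)$ and $t>0$ such that, for all large $b$, the following sampler has bounded relative error: twist by $\gamma e_1$ for $\lceil tx\rceil$ steps, and by $\eta e_1$ thereafter. On the other hand, if $u_2$ is everywhere positive, then $r<2\gamma$ for every $b$.*

To illustrate, take independent $X^1,X^2\sim N(-1,1)$. Then $\gamma=2$ and $u_2(a)=4-a+a^2/2>0$. For the scaled walk, Proposition 2 applies with $\theta^-=(1-\sqrt2,b)$, so the standard twist has infinite variance at all high levels. Every stationary sampler is inefficient. Yet for large $b$, weakening the twist at one deterministic time gives bounded relative error.

## 5. Proofs

We begin with two bounds on the second moment. Fix a sampler, an index $i$ and $a>0$, and suppose that the numbers $c_k=E[e^{aX^i}/q_k(X)]$ are finite. Then $L_ne^{aS_n^i}/\prod_{k\le n}c_k$ is a positive martingale of mean 1. Optional stopping gives, for $n\ge0$,
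$$E[L_{T_i};\,n<T_i<\infty]\le e^{-ax}\prod_{k\le n}c_k\prod_{k>n}\max(c_k,1).\tag{10}$$
We combine this with $M(q,x)\le\sum_iE[L_{T_i};T_i<\infty]$.

The lower bound uses the device in Blackwell's proof [4] of Wald's identity.

**LEMMA 1.** *Let $q$ be stationary. Let $G$ be a law equivalent to $F$ such that $T<\infty$ a.s. when the increments are i.i.d. with law $G$. Suppose that $Y=-\log\{q(X)\,(dG/dF)(X)\}$ has mean $\delta\in(-\infty,\infty]$ under $G$. If $\delta>0$ or $E_GT<\infty$, then $\log M(q,x)\ge\delta E_GT$.*

PROOF. A change of measure gives $M(q,x)=E_G\exp(Y_1+\cdots+Y_T)$. Under $G$, restart the walk at the origin after each crossing, and let $W_j$ be the sum of the $Y_k$ over the $j$th cycle. The $W_j$ are i.i.d. Apply the strong law to the $Y_k$ and to the cycle lengths. This gives $n^{-1}\sum_{j\le n}W_j\to\delta E_GT$ a.s. Also $n^{-1}\sum_{j\le n}e^{W_j}\to M(q,x)$ a.s. The inequality between arithmetic and geometric means completes the proof. □

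PROOF OF PROPOSITION 1. By Jensen's inequality, $(\gamma,\ldots,\gamma)$ is feasible in (4). Since $f(\theta,e_i)=\exp\psi_i(\theta_i/2)$, every feasible $\theta$ has $\theta_i\le2\gamma_i$.

Choose $b_i>2\gamma_i$ with $\psi_i(b_i/2)<\infty$. For $t\in[\gamma,2\gamma]$, put $B(t)=\prod_i[t,b_i]$. By dominated convergence, $f$ is continuous on $B(\gamma)\times\Delta$. Hence
$$\Phi(t)=\min_{\theta\in B(t)}\max_{w\in\Delta}f(\theta,w)$$
is continuous and nondecreasing, with $\Phi(\gamma)\le1\le\Phi(2\gamma)$. So $r$ is the largest $t\in[\gamma,2\gamma]$ with $\Phi(t)\le1$, and $\Phi(r)=1$. The minimax theorem [10] gives a saddle point of $f$ on $B(r)\times\Delta$, with value 1. It has $\theta_i\le2\gamma_i<b_i$, so convexity in $\theta$ gives (5).

Now take any saddle point, and differentiate $f(\theta,\cdot)$ at $w$ in the direction $e_i-w$. By concavity, the difference quotients of the integrand increase as the step decreases, and they have an integrable lower bound. Monotone convergence gives
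$$E[e^{\theta_iX^i}/q^*(X)]\le Eq^*(X)=1.\tag{11}$$
This argument uses only that $w$ maximizes $f(\theta,\cdot)$ and that the maximum is 1.

We have $\sum_iw_ie^{\theta_iy_i}/q^*(y)=q^*(y)$. Therefore equality holds in (11) for active $i$, and $\sum_iw_iG_i=Q^*$. Also $G_i\le Q^*/w_i$ and $q^*(y)\le\sum_je^{\theta_jy_j/2}$. Each point $\theta_je_j/2$ is interior to the domain of $\psi$, and (i) follows.

For active $i$, differentiation under the expectation gives $\partial f/\partial\theta_i=w_iv_i/2$. By (5), $v_i\ge0$, with equality if $\theta_i>r$. If all speeds were zero, $\theta$ would minimize $f(\cdot,w)$ over $(0,\infty)^d$. This is impossible, because Jensen's inequality gives $f<1$ at $(\gamma/2,\ldots,\gamma/2)$. This proves (ii).

Finally, if $w=e_i$, then $f(\theta,w)=1$ forces $\theta_i=2\gamma_i$. By (ii), $r=2\gamma_i\ge2\gamma$, which proves (iii). □

PROOF OF THEOREM 1. The bound on $M(q^*,x)$ follows from (10) with $n=0$ and $a=\theta_i\ge r$, together with (11).

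Let $q$ be stationary. For active $i$, set $\delta_i=\int\log(q^*/q)\,dG_i$. The negative part of the integrand is at most $q/q^*$, and $G_i\le Q^*/w_i$, so $\delta_i>-\infty$. By Jensen's inequality,
$$\sum_iw_i\delta_i=\int\log(q^*/q)\,dQ^*\ge0,\tag{12}$$
with equality only if $q=q^*$ a.s.

Under $G_i$, the walk $S^i$ is nondegenerate and has nonnegative drift, so $T<\infty$ a.s. The mean of $Y$ in Lemma 1 is $\delta_i-\theta_iv_i$. There are two useful cases.

- If $v_i=0$ and $\delta_i>0$, the lemma gives $M(q,x)\ge1$.
- If $v_i>0$, then $\theta_i=r$, and Lorden's inequality gives $E_{G_i}T\le(x+K)/v_i$, with $K$ independent of $q$ and $x$. Hence
$$\log M(q,x)\ge-(r-\delta_i/v_i)^+(x+K).\tag{13}$$

If the first case occurs for no $i$, then (12) and Proposition 1(ii) yield an $i$ with $v_i>0$ and $\delta_i\ge0$. This proves (i). If $q\ne q^*$, then some $\delta_i$ is strictly positive, and either case gives (ii).

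Suppose $r=2\gamma$. Then $\theta_1=2\gamma$, so $f(\theta,e_1)=1$ and $e_1$ maximizes $f(\theta,\cdot)$. Applying (11) with this maximizer gives $u_i(\theta_i)\le0$. Since $\theta_i\ge2\gamma$, this is (7).

Conversely, assume (7), and note that $u_1(2\gamma)=0$. For the standard twist, $c_k=e^{u_i(a)}$, so (10) gives $M\le de^{-2\gamma x}$. By (i) we have $r=2\gamma$, and by (ii) the standard twist is $Q^*$. □

PROOF OF PROPOSITION 2. Apply Lemma 1 with $G$ the twist by $\theta^-$. Under $G$ the walk $S^2$ is centered, so $T<\infty$ a.s. Also $\delta=-(\gamma+\theta_1^-)\partial_1\psi(\theta^-)>0$. It suffices to show that $E_GT=\infty$ for large $x$.

If $E_GT<\infty$, Wald's identity gives
$$0=E_GS_T^2\ge xP_G(T_1=\infty)-\sum_nE_G[\,|S_n^2|;\,S_n^1>0].$$
The series does not depend on $x$. It converges by the Cauchy–Schwarz inequality, because $P_G(S_n^1>0)$ decays geometrically. Since $P_G(T_1=\infty)\to1$, the inequality fails for large $x$. □

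For Theorem 2 we need some standard facts about relative entropy [7]. It is convex. The entropy of a joint law relative to a product law is at least the sum of the entropies of its marginals. The entropy inequality states that
$$\int g\,dG\le H(G)+\log Ee^{g(X)},\tag{14}$$
and likewise for other reference measures. The supremum of $\int g\,dG$ over bounded $g$ with $Ee^{g(X)}\le1$ is $H(G)$.

Write $\operatorname{Ent}$ for Shannon entropy. If $\nu=\nu^1+\cdots+\nu^n$, then
$$H(\nu)\le\sum_jH(\nu^j)\le H(\nu)+|\nu|\operatorname{Ent}\big(|\nu^1|/|\nu|,\ldots,|\nu^n|/|\nu|\big).\tag{15}$$
The first inequality is convexity. The second follows by bounding the density of each $\nu^j$ by that of $\nu$ inside the logarithm.

Let $\mathcal P_x$ be the set of laws $\Pi$ of the sequence $(X_k)$ with $\Pi(T<\infty)=1$ and $H(\Pi|P)<\infty$. For such $\Pi$, put
$$\nu_k=\Pi(T\ge k,\ X_k\in\cdot\,),\qquad J_x(\Pi)=H(\Pi|P)+\sum_kH(\nu_k).$$
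By (3) and the entropy inequality, there is a constant $C_0$ independent of $x$ and $\Pi$ such that
$$\sum_k|\nu_k|=E_\Pi T\le C_0\big(1+H(\Pi|P)\big).\tag{16}$$

**LEMMA 2.** *For every $x>0$, we have $\inf_qM(q,x)=\exp\{-\inf_{\Pi\in\mathcal P_x}J_x(\Pi)\}$.*

PROOF. Let $q$ be a sampler and suppose $J_x(\Pi)<\infty$. By (14),
$$\int(\log q_k)^+\,d\nu_k\le H(\nu_k)+|\nu_k|\log2,$$
and the right side is summable by (16). We may therefore apply Jensen's inequality under $\Pi$ and interchange sum and expectation. Using (14) again,
$$\log M(q,x)\ge-H(\Pi|P)-\sum_k\int\log q_k\,d\nu_k\ge-J_x(\Pi).$$

For the converse, let $\mathcal G$ be the convex set of sequences $g=(g_k)$ of bounded functions, all but finitely many of them zero, with $Ee^{g_k(X)}\le1$. Define
$$D(\Pi,g)=H(\Pi|P)+E_\Pi\sum_{k\le T}g_k(X_k).$$
Then $\sup_gD(\Pi,g)=J_x(\Pi)$. Also $\inf_\Pi D(\Pi,g)=-\log M(e^g,x)$: the lower bound is Jensen's inequality, and it is attained by the density proportional to $L_T\mathbf 1_{\{T<\infty\}}$.

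Fix $\lambda<\inf J_x$. For each $g$, the densities $d\Pi/dP$ with $D(\Pi,g)\le\lambda$ form a closed, convex, uniformly integrable subset of $L^1(P)$. This set is therefore weakly compact. These sets have empty intersection, so there are $g^1,\ldots,g^n$ with $\max_jD(\Pi,g^j)>\lambda$ for every $\Pi$.

The convex set
$$\{z\in\mathbb R^n:\text{ for some }\Pi,\ z_j\ge D(\Pi,g^j)\text{ for all }j\}$$
thus misses $(-\infty,\lambda)^n$. Separating the two gives a probability vector $(a_j)$ with $\sum_ja_jD(\Pi,g^j)\ge\lambda$ for all $\Pi$. Since $D$ is affine in $g$, the sequence $g=\sum_ja_jg^j\in\mathcal G$ satisfies $M(e^g,x)\le e^{-\lambda}$. □

PROOF OF THEOREM 2. We have $H(F_1)=\gamma\bar v_1$. By (14), $\gamma_jm_j(F_1)\le\gamma\bar v_1$, so $\max_jm_j(F_1)=\bar v_1$. The constant law $F_1$ with $\tau=1/\bar v_1$ is therefore a path. The plan consisting of this path alone has cost $2\gamma$, so $R\le2\gamma$.

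We next compare $J_x$ with $J$ in both directions.

*From a plan to a law.* Fix a plan $\pi$ and $\varepsilon\in(0,1)$. Put $y=(1-\varepsilon)x$ and $N_j=\lfloor\tau_jy\rfloor$, and choose $i(j)$ with $\varphi_j^{i(j)}(\tau_j)=1$. Let $P_j$ make the increments independent, the $k$th having law
$$\Gamma_{jk}=G_{j,(k-1)/y}\quad(k\le N_j),\qquad \Gamma_{jk}=F_{i(j)}\quad(k>N_j).$$
The law of large numbers, applied to each of the finitely many i.i.d. stretches, gives
$$E_j\max_{k\le N_j}|S_k-y\varphi_j(k/y)|=o(x).$$
Hence $P_j(T\le N_j)\to0$. Lorden's inequality, applied from time $N_j$, gives $E_j(T-N_j)^+\le(\varepsilon x+o(x))/\bar v_{i(j)}$. Since $H(F_i)=\gamma_i\bar v_i$,
$$\sum_{k>N_j}P_j(T\ge k)H(\Gamma_{jk})\le\gamma_d\varepsilon x+o(x).\tag{17}$$

Let $\Pi_j$ use $\Gamma_{jk}$ for $k\le T$ and $F$ afterward, and let $\Pi=\sum_j\pi_j\Pi_j$. The event $\{T\ge k\}$ is determined by $X_1,\ldots,X_{k-1}$, so
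$$H(\Pi|P)\le\sum_j\pi_j\sum_kP_j(T\ge k)H(\Gamma_{jk}),\qquad \nu_k=\sum_j\pi_jP_j(T\ge k)\Gamma_{jk}.$$

Put $\bar\nu_k=\sum_{j:N_j\ge k}\pi_j\Gamma_{jk}$, which is nonzero for only $O(x)$ values of $k$. The terms of $\nu_k$ with $N_j\ge k$ add up to $\bar\nu_k$ with a fraction $o(1)$ of its mass removed, uniformly in $k$. By the second inequality in (15), their sum has entropy at most $H(\bar\nu_k)+o(1)$. The remaining terms are controlled by the first inequality in (15) and by (17). Passing from sums to integrals of step functions, we obtain
$$J_x(\Pi)\le yJ(\pi)+2\gamma_d\varepsilon x+o(x).$$
Therefore
$$\limsup_{x\to\infty}x^{-1}\inf J_x\le R.\tag{18}$$

*From a law to a plan.* Let $x\ge1$, and let $\Pi\in\mathcal P_x$ satisfy $J_x(\Pi)\le Rx$. Give an outcome the label $\ell=(n,i)$ if $T=n$ and $i$ is the least index with $S_n^i>x$. Let $p$ be the law of the label under $\Pi$. Among laws on the positive integers with a given mean, the geometric law has maximal entropy. So, by (16),
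$$\operatorname{Ent}(p)\le\log d+1+\log E_\Pi T\le\log x+C_1,\tag{19}$$
where $C_1$ does not depend on $x$ or $\Pi$.

For $p_\ell>0$, let $\Pi_\ell$ be $\Pi$ conditioned on the label $\ell=(n,i)$. Let $\Gamma_{\ell k}$ be the law of $X_k$ under $\Pi_\ell$. The $\Pi_\ell$ are carried by disjoint events, so
$$\sum_\ell p_\ell\sum_{k\le n}H(\Gamma_{\ell k})\le\sum_\ell p_\ell H(\Pi_\ell|P)=H(\Pi|P)+\operatorname{Ent}(p).\tag{20}$$

Set $G_{\ell,t}=\Gamma_{\ell k}$ for $(k-1)/x\le t<k/x$, $k\le n$. The corresponding $\varphi_\ell$ interpolates linearly the points $\varphi_\ell(k/x)=E_{\Pi_\ell}S_k/x$. All coordinates of these points are at most 1 for $k<n$, whereas $\varphi_\ell^i(n/x)>1$. Let $\tau_\ell$ be the last time in $[(n-1)/x,n/x]$ at which $\max_j\varphi_\ell^j\le1$. Stopping at $\tau_\ell$ gives a path.

For large $N$, form a plan $\pi^N$ from the paths with $n\le N$, using the weights $p_\ell/\Pi(T\le N)$. The first term of $x\Pi(T\le N)J(\pi^N)$ is bounded by (20).

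For the second term, take $k\le N$ and $(k-1)/x\le t<k/x$. Split $\nu_k=\sum_{\ell:\,n\ge k}p_\ell\Gamma_{\ell k}$ into $d+2$ pieces:

- one piece for each label $(k,i)$;
- one for all labels with $k<n\le N$;
- one for all labels with $n>N$.

The weighted sum of the laws of the paths running at time $t$ is a sum of some of these pieces. By both inequalities in (15), its entropy is at most
$$H(\nu_k)+|\nu_k|\mathcal E_k+\Pi(T>k)\operatorname{Ent}(\rho_k,1-\rho_k).\tag{21}$$
Here $\rho_k=\Pi(T>N\mid T>k)$, and $\mathcal E_k$ is the entropy, conditional on $T\ge k$, of the partition into $\{T>k\}$ and the $d$ labels $(k,i)$.

The chain rule for Shannon entropy gives $\sum_k|\nu_k|\mathcal E_k\le\operatorname{Ent}(p)$. The last term of (21) tends to 0 as $N\to\infty$, and it is bounded by the summable sequence $\Pi(T>k)\log2$. Since $J(\pi^N)\ge R$, summing over $k\le N$ and letting $N\to\infty$ yields
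$$Rx\le J_x(\Pi)+2\operatorname{Ent}(p).$$
With (19), this shows that
$$\inf J_x\ge Rx-2\log x-2C_1.\tag{22}$$

Lemma 2, (18) and (22) give both assertions about $\inf_qM$. The inequality $R\ge r$ then follows from Theorem 1(i). □

PROOF OF PROPOSITION 3. For (i), let $v>0$ be the common speed, so that $\theta_i=r$ for active $i$. By (14) and (11), for every $j$,
$$\theta_jm_j(G_i)\le H(G_i)+\int\log q^*\,dG_i=rv.$$
Since $\theta_j\ge r$, we get $\max_jm_j(G_i)=v$. Thus each constant law $G_i$, with $\tau=1/v$, is a path. With weights $w_i$, these paths form a plan of cost
$$\frac1v\Big(\sum_iw_iH(G_i)+H(Q^*)\Big)=\frac1v\sum_iw_i\Big(H(G_i)+\int\log q^*\,dG_i\Big)=r.$$
So $R\le r$, and hence $R=r$.

For (ii), both indices are active by Proposition 1(iii). It remains to show that unequal speeds give $R>r$. We have $G_1\ne G_2$. Otherwise $q^*(X)=e^{\theta_iX^i/2}$ a.s. for both $i$, so $\theta_i=2\gamma_i$, and Proposition 1(ii) would give $r\ge2\gamma$.

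The ordering of the $\gamma_i$ plays no further role, so assume $v_1>v_2\ge0$. Choose a bounded function $h$ with $\int h\,dQ^*=0$ such that the numbers $h_i=\int h\,dG_i$ satisfy $h_1<0<h_2$. Choose $t',t'',\beta$ with
$$1/v_1<t'<t''<1/v_2,\qquad 0<\beta t'<t''-t',$$
where $1/0=\infty$. Let $\chi$ equal $-\beta$ on $[0,t']$, equal 1 on $(t',t'']$, and vanish afterward. Put $A_i(t)=h_i\int_0^t\chi(s)\,ds$.

Then $A_1(1/v_1)>0$ and $A_2(t'')>0$. By continuity, there are $B,c_0>0$ with $A_2(t'')\ge c_0$ and
$$B|1-v_it|+A_i(t)\ge c_0\qquad(0\le t\le t'',\ i=1,2).$$

For small $\varepsilon>0$, use the sampler $q_k=q^*\,(1+\varepsilon\chi(k/x)h)$. Take $a=\theta_i+\eta$ with $|\eta|\le B\varepsilon$. The numbers $c_k$ in (10) satisfy, uniformly in $k$ and $x$,
$$\log c_k=\log\int\frac{e^{\eta y_i}}{1+\varepsilon\chi(k/x)h(y)}\,G_i(dy)=\eta v_i-\varepsilon\chi(k/x)h_i+O(\varepsilon^2).$$
For $n=tx\le t''x$, it follows that
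$$\log\Big(e^{-ax}\prod_{k\le n}c_k\Big)\le-x\big[r+\eta(1-v_it)+\varepsilon A_i(t)-O(\varepsilon^2)\big]+O(1).\tag{23}$$

The left side bounds $\log E[L_n;T_i=n]$. Choosing $\eta=\pm B\varepsilon$ with the sign of $1-v_it$ makes the bracket at least $r+c_0\varepsilon-O(\varepsilon^2)$.

For crossings after $n=\lfloor t''x\rfloor$, take $\eta=-B\varepsilon$ if $i=1$ and $\eta=0$ if $i=2$. For small $\varepsilon$ we then have $c_k\le1$ for all $k>n$, so (10) and (23) give the same exponent. Summing,
$$M(q,x)\le O(x)\exp\{-x[r+c_0\varepsilon-O(\varepsilon^2)]\}.$$
Fixing a small $\varepsilon$ and applying Theorem 2 gives $R>r$. □

PROOF OF PROPOSITION 4. Let $G$ be the twist by $ae_i-\gamma e_1$, so that $m_i(G)=u_i'(a)$. The constant law $G$ is a path with
$$\tau=1/\max_jm_j(G)\le1/u_i'(a)\le1/\bar v_1.$$
By (9),
$$\kappa\triangleq\tau\big(H(G)+\gamma m_1(G)\big)=\tau\big(au_i'(a)-u_i(a)\big)<2\gamma\tau u_i'(a)\le2\gamma.$$

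Give this path weight $\varepsilon$ and the constant path $F_1$ weight $1-\varepsilon$. Put $G^\varepsilon=(1-\varepsilon)F_1+\varepsilon G$. Since $H(G^\varepsilon)=H(G^\varepsilon|F_1)+\gamma m_1(G^\varepsilon)$, substitution in (8) gives
$$J=2\gamma(1-\varepsilon)+\varepsilon\kappa+\tau H(G^\varepsilon|F_1).$$

Let $\zeta(s)=s\log s-s+1$ and $Z=dG/dF_1$. By convexity, $\varepsilon^{-1}\zeta(1+\varepsilon(Z-1))$ decreases to 0 as $\varepsilon\downarrow0$. It is bounded by $\zeta(Z)$, whose $F_1$-integral is $H(G|F_1)<\infty$. Thus $H(G^\varepsilon|F_1)=o(\varepsilon)$, and $J<2\gamma$ for small $\varepsilon$. □

PROOF OF COROLLARY 1. Here $\gamma_i=\mu_i-1$ and $\bar v_1=\gamma/(1+\gamma)$. For $i\ge2$ we have $u_i(a)=U(a,\mu_i)$, where
$$U(a,\mu)=\log\frac{1+\gamma}{1+2\gamma}+\log\frac{\mu}{\mu-a}-\log(1+a-\gamma),\qquad \gamma-1<a<\mu.$$
For $a>0$, this function is strictly decreasing in $\mu$. Put $\bar\mu=1+2\gamma=2\mu_1-1$. Direct calculation gives
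$$U(2\gamma,\bar\mu)=0,\qquad \partial_aU(2\gamma,\bar\mu)=\bar v_1.$$

If $\mu_2\ge\bar\mu$, then $u_i(2\gamma)\le0$ for all $i\ge2$, and Theorem 1(iii) applies.

Suppose $\mu_2<\bar\mu$. The derivative $u_2'(a)=(\mu_2-a)^{-1}-(1+a-\gamma)^{-1}$ increases from $-\infty$ to $\infty$ and is negative for $a\le0$. So $u_2'(a)=\bar v_1$ for some $a>0$. At this point, monotonicity in $\mu$ and convexity in $a$ give
$$u_2(a)>U(a,\bar\mu)\ge\bar v_1(a-2\gamma).$$
This is (9). The conclusion follows from Proposition 4, Theorem 2 and (1). □

PROOF OF PROPOSITION 5. We work with the unscaled walk, in which coordinates $i\ge2$ must cross the level $bx$. Since $\psi_i(\gamma_i/2)<0$, we can choose $\eta\in(0,\gamma)$ so small that
$$\psi(\gamma_ie_i/2-\eta e_1)<0\qquad(i\ge2).$$
Note that $\psi_1(\eta)<0$. Set $t=\gamma/|\psi_1(\eta)|$ and $N=\lceil tx\rceil$.

On $\{T_1\le N\}$ we have $L_{T_1}\le e^{-\gamma x}$, so this event contributes at most $e^{-2\gamma x}$ to $M$.

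For $\{N<T_1<\infty\}$, apply (10) with $n=N$ and $a=\gamma+\eta$. In both phases $c_k=e^{\psi_1(\eta)}<1$. The contribution is thus at most $e^{N\psi_1(\eta)-(\gamma+\eta)x}\le e^{-2\gamma x}$.

For $i\ge2$, apply (10) at level $bx$, with $n=0$ and $a=\gamma_i/2$. Put $\kappa=\max_{i\ge2}u_i(\gamma_i/2)^+$. Then $c_k\le e^\kappa$ for $k\le N$ and $c_k\le1$ for $k>N$. The contribution is at most $e^{\kappa N-b\gamma x/2}$, which is $O(e^{-2\gamma x})$ once $b\ge4+2\kappa t/\gamma$. This proves bounded relative error.

Finally, scaling replaces $u_2(a)$ by $u_2(a/b)$. If $u_2$ is everywhere positive, (7) therefore fails for every $b$, and $r<2\gamma$ by Theorem 1(iii). □
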